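# Piecewise Sparse Recovery: NC versus P-Hardness under the Piecewise Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract** The P_OMP algorithm of Zhong and Li handles the pieces of a signal in parallel, and its iteration cost was stated to be at most the largest sparsity of a piece. We ask whether any algorithm can be nearly that fast. Consider noiseless measurements of a signal with many pieces of fixed length $q$, each with at most $k$ nonzero entries. Suppose that the piecewise restricted isometry constant of order $t$, where $2k\le t<q$, is at most $\delta$. We prove that support recovery is in NC if $\delta\le t/(2q-t)$, and is P-hard for every larger $\delta$. For $t=3k$ and $\delta=0.1$, where P_OMP converges linearly, the problem is in NC for $q\le 33k/2$ and P-complete for $q>33k/2$. Thus, unless P = NC, one nonzero entry in each piece of length 17 already rules out polylogarithmic time on polynomially many processors. Hardness persists if the ordinary restricted isometry constant of order $s^{1-\gamma}$ is also at most $\delta$, where $s$ is the total sparsity and $0<\gamma<1$ is fixed. The ordinary order $3s$ is left open.

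**Keywords** piecewise sparse; P_OMP; restricted isometry; parallel complexity; P-completeness

**MR(2020) Subject Classification** 94A12; 68Q17; 68W10

## 1. Introduction

We study the recovery of a vector $\mathbf x^*=(\mathbf x_1^*,\dots,\mathbf x_N^*)\in\mathbf R^n$ from

$$\mathbf b=A\mathbf x^*=\sum_{i=1}^N A_i\mathbf x_i^*,\qquad A=[A_1,\dots,A_N]\in\mathbf R^{m\times n}, \tag{1.1}$$

where the piece $\mathbf x_i^*$ has at most $s_i$ nonzero entries. Put $s=\sum_i s_i$ and $s_{\max}=\max_i s_i$.

Zhong and Li [1] introduced P_OMP, a piecewise relative of CoSaMP [2], in order to preserve the small entries of such signals. Their convergence theorem gives linear decay of the error when the restricted isometry constant (RIC) satisfies $\delta_{3s}\le0.1$. They also state, without proof, that the iteration cost is at most $s_{\max}$. One iteration takes polylogarithmic time on polynomially many processors. A bound of this kind would therefore make recovery highly parallel whenever each piece is very sparse, however many pieces there are.

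**Remark 1.1** The bound $s_{\max}$ cannot hold literally. Let $A_1=[\mathbf e_1,\mathbf e_2]$, $A_2=[\mathbf e_3,\mathbf e_4+\mathbf e_1/20]$ and $\mathbf x^*=(1,0,1/100,0)^T$. Every RIC of $A$ is below $0.1$ and $s_{\max}=1$, but the first iteration selects the wrong column of $A_2$. The substantial question is whether the bound holds up to polylogarithmic factors, for P_OMP or for some better algorithm.

Piecewise greedy methods use the isometry inequalities only for piecewise sparse vectors. The resulting hypothesis is the restricted isometry property in levels of Bastounis and Hansen [3], an instance of the model-based property of [4]. We call its constant the piecewise RIC. Adcock, Brugiapaglia and King-Roskamp [5] proved that piecewise versions of hard thresholding and CoSaMP converge linearly under bounds on this constant that do not depend on $N$. The same is true of P_OMP (Proposition 3.3). These results, like the iteration counts for CoSaMP in [2, 6], are upper bounds.

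In the other direction, sparse approximation with an arbitrary matrix is NP-hard [7], and general linear programming is P-hard [8]. Neither result assumes an isometry condition. Lower bounds on the number of rounds are known for convex problems split by columns, for algorithms with restricted updates [9]. We know of no published P-hardness result for sparse recovery under a restricted isometry hypothesis.

We classify the problem for pieces of any fixed length. Up to an explicit value of the piecewise RIC, it is solved by linear algebra and one majority vote in each piece. Above that value, it is as hard to parallelize as any problem in P. In fact, hardness appears arbitrarily close to a block diagonal matrix, for which the pieces would decouple completely. The repeated diagonal block can be any rational matrix with dependent columns.

The difficulty is that a small RIC forbids the usual encoding of a Boolean gate (Remark 3.6). We encode all products of a bounded number of gate values instead, and hide the product of highest degree in the kernel of a piece. Treating products as new unknowns is the linearization idea of Sherali and Adams [10]. Geometrically separated scales are a known source of P-hardness [11]. For a single piece with $t$ dividing $q$, the value of our threshold follows from the inequality $\delta_{ct}\le(2c-1)\delta_t$ of Cai and Zhang [12], whose extremal examples also have the form identity minus rank one.

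**Organization.** Section 2 contains definitions and the standard facts that we use. Section 3 states and proves the main results. Section 4 applies them to the parameters of [1], and Section 5 discusses what remains open.

## 2. Preliminaries

From now on each piece has an index set $D_i$ of size $q$, and $s_i=k$. Thus $n=qN$ and $s=kN$. A vector is *piecewise $t$-sparse* if it has at most $t$ nonzero entries in each piece.

**Definition 2.1** ([3]) *The piecewise RIC $\delta_t^{\rm pw}(A)$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|\mathbf x\|^2\le\|A\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2 \tag{2.1}$$

*for all piecewise $t$-sparse $\mathbf x$. The ordinary RIC $\delta_r(A)$ is defined in the same way with $r$-sparse vectors.*

In particular, $\delta^{\rm pw}_{3k}\le\delta_{3s}$.

**Definition 2.2** *Fix integers $k\ge1$ and $2k\le t<q$, and a number $0<\delta<1$. An instance of $\mathrm{Rec}(q,k,t,\delta)$ consists of a rational matrix $A$ with any number of pieces, a rational vector $\mathbf b$ and an index $j$. It is promised that $\delta_t^{\rm pw}(A)\le\delta$ and that $\mathbf b=A\mathbf x^*$ for a piecewise $k$-sparse $\mathbf x^*$. The task is to decide whether $j\in\operatorname{supp}(\mathbf x^*)$.*

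The vector $\mathbf x^*$ is unique, since $t\ge2k$ and $\delta<1$.

A problem is in NC if uniform Boolean circuits of polynomial size and polylogarithmic depth solve it. It is P-hard if every problem in P reduces to it by a logarithmic-space many-one reduction. Our reductions always produce instances that satisfy the promise. A P-hard problem in P is P-complete. No P-hard problem is in NC unless P = NC.

By a *circuit with $K$ gates* we mean a recursion

$$g_0=1,\qquad g_h=1-g_{\alpha(h)}g_{\beta(h)}\quad(1\le h\le K), \tag{2.2}$$

where $0\le\alpha(h),\beta(h)<h$. It has *$L$ levels*, where $L\le K$, if it is supplied with integers $\operatorname{lev}(0)=0$ and $1\le\operatorname{lev}(h)\le L$ such that $\alpha(h)$ and $\beta(h)$ have lower levels than $h$. One may always take $\operatorname{lev}(h)=h$.

**Proposition 2.3** ([13, 14]) *Deciding whether $g_K=1$ in (2.2) is P-complete.*

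**Proposition 2.4** ([15, 16]) *A solution of a solvable rational linear system, and a basis of the kernel of its matrix, can be computed in NC.*

**Algorithm 1: P_OMP** ([1]). Start from $\mathbf x^0=0$. For $\nu=1,2,\dots$, until $A\mathbf x^\nu=\mathbf b$:

1. Let $\Omega$ consist of the indices of the $k$ largest entries in magnitude of each piece of $A^T(\mathbf b-A\mathbf x^{\nu-1})$.
2. Put $\Lambda_\nu=\Omega\cup\operatorname{supp}(\mathbf x^{\nu-1})$, and let $\tilde{\mathbf x}^\nu$ be the least-squares solution supported on $\Lambda_\nu$.
3. Obtain $\mathbf x^\nu$ by keeping the $k$ largest entries in magnitude of each piece of $\tilde{\mathbf x}^\nu$.

**Notation.** Norms are Euclidean or spectral. The columns of $A$ are $\mathbf a_j$, and $\mathbf 1$ is a vector of ones. The matrix $I_N\otimes B$ is block diagonal with $N$ copies of $B$. The *dynamic range* $\Gamma$ of a nonzero signal is the ratio of its largest to its smallest nonzero magnitude.

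## 3. Analysis of parallel recovery

The parameters $q,k,t,\delta$ are fixed as in Definition 2.2, and $N$ grows. Implied constants may depend on all fixed parameters. Put

$$\delta^*=\frac{t}{2q-t},\qquad\text{so that}\qquad 1-\delta^*=\Big(1-\frac tq\Big)(1+\delta^*). \tag{3.1}$$

**Theorem 3.1** (i) *If $\delta\le\delta^*$, then $\mathrm{Rec}(q,k,t,\delta)$ is in NC, and so is the computation of $\mathbf x^*$.*

(ii) *If $\delta>\delta^*$, then $\mathrm{Rec}(q,k,t,\delta)$ is P-hard. For each fixed $0<\gamma<1$, this remains true for instances with $m<n$, with exactly $k$ nonzero entries in every piece, and with*

$$\delta_{\lceil s^{1-\gamma}\rceil}(A)\le\delta,\qquad \log\Gamma=O(n^\gamma).$$

Part (ii) rests on the following more general statement.

**Theorem 3.2** *Fix a rational matrix $B$ with $q$ linearly dependent columns, and fix $\varepsilon>0$. Let $\ell=\lceil\log_2(2q)\rceil$. From a circuit with $K$ gates and $L$ levels one can compute, in logarithmic space, rational $A$ and $\mathbf b$ with $N=(K+1)^\ell$ pieces, and an index $j$, such that:*

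(a) $\|A-I_N\otimes B\|\le\varepsilon$;

(b) *$\mathbf b=A\mathbf x^*$ for a vector $\mathbf x^*$ with exactly $k$ nonzero entries in each piece and with $\log\Gamma=O(L\log(K+1))$;*

(c) *$j\in\operatorname{supp}(\mathbf x^*)$ if and only if $g_K=1$.*

To place the problem in P, we check that the piecewise RIC suffices for P_OMP. The argument is the standard one for CoSaMP-type methods [2, 5].

**Proposition 3.3** *Let $\delta_{3k}^{\rm pw}(A)\le0.1$, and let $\mathbf b=A\mathbf x^*$ with $\mathbf x^*\ne0$ piecewise $k$-sparse. Then P_OMP satisfies*

$$\|\mathbf x^*-\mathbf x^\nu\|\le2.02\cdot0.4^\nu\|\mathbf x^*\|,$$

*and it reaches $\mathbf x^*$ within $1+\log_{2.5}(\sqrt s\,\Gamma)$ iterations.*

We first describe the kernel of $A$ at and below the threshold. We then build the reduction in three steps.

**Kernel.**

**Lemma 3.4** *If $\delta_t^{\rm pw}(A)<\delta^*$, then $A$ is injective. If $\delta_t^{\rm pw}(A)=\delta^*$, then each piece of a kernel vector either vanishes or has no zero entry.*

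**Proof** Write $\eta=\delta_t^{\rm pw}(A)$, and let $A\mathbf z=0$ with $\|\mathbf z\|=1$. Put

$$\mathbf v_j=z_j\mathbf a_j,\qquad a=\sum_j\|\mathbf v_j\|^2,\qquad w=\sum_i\Big\|\sum_{j\in D_i}\mathbf v_j\Big\|^2 .$$

Since $t\ge2$, distinct indices $j,l$ in one piece satisfy

$$\|\mathbf v_j-\mathbf v_l\|^2\le(1+\eta)(z_j^2+z_l^2). \tag{3.2}$$

Summing over all such unordered pairs gives

$$qa-w\le(1+\eta)(q-1). \tag{3.3}$$

Now form $T$ by choosing a uniformly random $t$-subset of each piece, independently. The sum of $\langle\mathbf v_j,\mathbf v_l\rangle$ over ordered pairs $j\ne l$ in a common piece is $w-a$. Over ordered pairs in different pieces it is $-w$, because $\sum_j\mathbf v_j=0$. Hence

$$\mathbb E\|A(\mathbf z|_T)\|^2=\frac tq\,a+\frac{t(t-1)}{q(q-1)}(w-a)-\frac{t^2}{q^2}\,w
=\frac tq\Big(1-\frac tq\Big)\frac{qa-w}{q-1}.$$

Also $\mathbb E\|\mathbf z|_T\|^2=t/q$. The lower inequality in (2.1), together with (3.3), yields

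$$1-\eta\le\Big(1-\frac tq\Big)\frac{qa-w}{q-1}\le\Big(1-\frac tq\Big)(1+\eta).$$

By (3.1), this forces $\eta\ge\delta^*$, which proves the first assertion.

If $\eta=\delta^*$, then (3.3) is an equality, and so is every instance of (3.2). Suppose that $z_l=0\ne z_j$ for two indices in one piece. Then $\|\mathbf a_j\|^2=1+\eta$. For any index $h\ne j$ and all real $\lambda$,

$$\|\mathbf a_j+\lambda\mathbf a_h\|^2\le(1+\eta)(1+\lambda^2),$$

with equality at $\lambda=0$. Therefore $\langle\mathbf a_j,\mathbf a_h\rangle=0$. It follows that $0=\langle\mathbf a_j,A\mathbf z\rangle=(1+\eta)z_j$, a contradiction. □

**Encoding of one piece.** Let $B$ and $\ell$ be as in Theorem 3.2. After relabeling its columns, $B$ has a rational kernel vector $\mathbf z$ with $z_1=1$. We store $\ell$ bits in one sparse piece. Their product will be an entry of the piece, although the measurements of the piece involve only shorter products.

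**Lemma 3.5** *There are a map $Y:\{0,1\}^\ell\to\mathbf Q^q$ and rational vectors $\mathbf w_F$, indexed by the proper subsets $F$ of $\{1,\dots,\ell\}$, with the following properties. For every $c\in\{0,1\}^\ell$, the vector $Y(c)$ has exactly $k$ nonzero entries, and*

$$Y(c)_1=\prod_{i=1}^\ell c_i,\qquad BY(c)=\sum_{F\subsetneq\{1,\dots,\ell\}}\mathbf w_F\prod_{i\in F}c_i. \tag{3.4}$$

**Proof** Choose $k$-element sets $R_c\subseteq\{1,\dots,q\}$ such that $1\in R_c$ exactly when $c=\mathbf 1$, and every $j\ge2$ lies in at least two of the sets. This is possible because $2^\ell-1\ge2(q-1)$ and $k\le q-1$.

For each $p\ge2$, every rational number is a sum of $p$ nonzero rationals. Working coordinate by coordinate, we can therefore choose $Y(c)$ with support exactly $R_c$ so that

$$\sum_c(-1)^{\ell-(c_1+\dots+c_\ell)}Y(c)=\mathbf z. \tag{3.5}$$

The first coordinate gives $Y(\mathbf 1)_1=1$, and hence the first identity in (3.4).

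Expand $Y$ as a multilinear polynomial, $Y(c)=\sum_F\mathbf y_F\prod_{i\in F}c_i$. Its coefficient of degree $\ell$ is the left side of (3.5), which $B$ annihilates. Take $\mathbf w_F=B\mathbf y_F$. □

**Remark 3.6** The direct encoding of a gate would use $\ell=2$, so that $BY(c)$ is affine in two input bits. Then $Y(0,0)-Y(0,1)-Y(1,0)+Y(1,1)$ is a kernel vector with at most $4k$ nonzero entries. If $\delta_{3k}(B)\le0.1$ and $q\ge4k$, this vector is zero, by Lemma 3.4 applied to $4k$ columns. So $Y$ itself is affine and computes no product. This is why we carry products of many gates through the whole circuit.

**Closure under gates.** For $V\subseteq\{1,\dots,K\}$ with $|V|\le\ell$, put $g(V)=\prod_{h\in V}g_h$. Define a height by $\rho(\emptyset)=0$ and

$$\rho(V)=\ell(\lambda-1)+|\{h\in V:\operatorname{lev}(h)=\lambda\}|,\qquad \lambda=\max_{h\in V}\operatorname{lev}(h).$$

The height is monotone under inclusion and is at most $\ell L$.

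**Lemma 3.7** *If $1\le|V|\le\ell-1$, then one can find in logarithmic space sets $V',V''$ of size at most $\ell$ such that*

$$g(V)=g(V')-g(V''),\qquad \rho(V')<\rho(V),\qquad\rho(V'')<\rho(V).$$

**Proof** Let $h$ be the first element of $V$ of maximal level $\lambda$. Put

$$V'=V\setminus\{h\},\qquad V''=(V'\cup\{\alpha(h),\beta(h)\})\setminus\{0\}.$$

The identity follows from (2.2), since $g_0=1$ and all gate values are $0$ or $1$.

Both new sets have one element of level $\lambda$ fewer than $V$, and no element of higher level. If an element of level $\lambda$ remains, their heights equal $\rho(V)-1$. Otherwise their heights are at most $\ell(\lambda-1)<\rho(V)$. □

**Coupling of the pieces.**

**Proof of Theorem 3.2** Index the pieces by tuples $u\in\{0,\dots,K\}^\ell$. Let $V(u)$ be the set of nonzero entries of $u$, and write $\rho(u)=\rho(V(u))$. For a number $0<\theta<1$ to be chosen, define

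$$\mathbf x_u^*=\theta^{\rho(u)}Y(g_{u_1},\dots,g_{u_\ell}). \tag{3.6}$$

Each piece has exactly $k$ nonzero entries. Its first entry is $x^*_{u,1}=\theta^{\rho(u)}g(V(u))$.

For $F\subsetneq\{1,\dots,\ell\}$, put $V(u,F)=\{u_i:i\in F\}\setminus\{0\}$. This set has at most $\ell-1$ elements. When it is nonempty, apply Lemma 3.7 to it. List the two resulting sets in increasing order and pad them with zeros, obtaining tuples $u'=u'(u,F)$ and $u''=u''(u,F)$. Their heights are smaller than $\rho(u)$, because $V(u,F)\subseteq V(u)$.

The system $A\mathbf x=\mathbf b$ has one block of equations for each $u$:

$$B\mathbf x_u-\sum_{F:\,V(u,F)\ne\emptyset}\mathbf w_F\Big(\theta^{\rho(u)-\rho(u')}x_{u',1}-\theta^{\rho(u)-\rho(u'')}x_{u'',1}\Big)
=\theta^{\rho(u)}\sum_{F:\,V(u,F)=\emptyset}\mathbf w_F. \tag{3.7}$$

Both sums run over proper subsets $F$. The coefficients use the wiring and levels of the circuit, but not its gate values.

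At $\mathbf x=\mathbf x^*$, the expression in parentheses equals $\theta^{\rho(u)}g(V(u,F))$ by Lemma 3.7. By (3.4),

$$B\mathbf x_u^*=\theta^{\rho(u)}\sum_F\mathbf w_F\,g(V(u,F)).$$

Since $g(\emptyset)=1$, we obtain $A\mathbf x^*=\mathbf b$.

Let $\omega=\max_F\|\mathbf w_F\|$. Every exponent of $\theta$ on the left of (3.7) is at least one. So each block row of $A-I_N\otimes B$ has Frobenius norm at most $2^{\ell+1}\omega\theta$, and

$$\|A-I_N\otimes B\|\le\sqrt N\,2^{\ell+1}\omega\theta .$$

Fix an integer $p_0\ge1$ with $2^{\ell+1-p_0}\omega\le\varepsilon$. Take $\theta=2^{-p}$, where $p=p_0+\ell\lceil\log_2(K+1)\rceil$. This gives (a).

The nonzero entries of $Y$ belong to a fixed finite set. Hence $\Gamma=O(\theta^{-\ell L})$, which gives (b). For (c), let $j$ be the first coordinate of the piece $u=(K,0,\dots,0)$. Its value is $\theta^{\rho(u)}g_K$.

Finally, a tuple and its height occupy $O(\log(K+1))$ bits. Each entry of $A$ or $\mathbf b$ is a sum of boundedly many terms. Each term is a rational from a fixed finite set times $2^{-pr}$, with $0\le r\le\ell K$. Such entries can be written in logarithmic space. □

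**Proof of Theorem 3.1** (i) By Proposition 2.4, compute a solution $\mathbf x'$ of $A\mathbf x'=\mathbf b$ and a basis of $\ker A$. Then treat all pieces in parallel.

The restriction of $\ker A$ to a piece has dimension at most one. Indeed, a space of dimension two would contain a nonzero vector with a zero entry, contrary to Lemma 3.4.

If every basis vector vanishes on piece $i$, then $\mathbf x_i^*=\mathbf x_i'$. Otherwise take a basis vector $\mathbf z$ with $\mathbf z_i\ne0$. Then $\mathbf z_i$ has no zero entry, and $\mathbf x_i^*=\mathbf x_i'-\lambda\mathbf z_i$ for some $\lambda$. At least $q-k>q/2$ of the ratios $x'_j/z_j$, $j\in D_i$, equal $\lambda$. A majority vote therefore finds $\lambda$. All these steps are in NC.

(ii) By (3.1), we can fix a rational $\kappa$ close to $\sqrt{1+\delta^*}$ and a number $0<\varepsilon<1$ such that

$$\kappa^2\Big(1-\frac tq-6\varepsilon\Big)\ge1-\delta,\qquad \kappa^2(1+6\varepsilon)\le1+\delta. \tag{3.8}$$

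Let $\Pi=I_q-\mathbf 1\mathbf 1^T/q$. Approximate an orthonormal basis of $\mathbf 1^\perp$ by rational vectors in $\mathbf 1^\perp$. This gives a rational $(q-1)\times q$ matrix $B$ with $B\mathbf 1=0$ and $\|B^TB-\Pi\|\le\varepsilon$.

Apply Theorem 3.2 to this $B$, and call the result $A_0,\mathbf b_0,\mathbf x_0^*$, with $N_0$ pieces. Since $\|B\|\le2$,

$$A_0^TA_0=I_{N_0}\otimes\Pi+H,\qquad\|H\|\le6\varepsilon. \tag{3.9}$$

To control the ordinary RIC as well, we repeat the signal. Let $M$ be a power of $4$, and let $U$ be the normalized Sylvester–Hadamard matrix of order $M$. It is rational and orthogonal, and its first row is $\mathbf 1^T/\sqrt M$. For $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(M)})$ with $\mathbf x^{(h)}\in\mathbf R^{qN_0}$, put $\boldsymbol\xi^{(h)}=\sum_{h'}U_{hh'}\mathbf x^{(h')}$. Define

$$A\mathbf x=\kappa\big(A_0\boldsymbol\xi^{(1)},\boldsymbol\xi^{(2)},\dots,\boldsymbol\xi^{(M)}\big),\qquad
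\mathbf b=\kappa\big(\sqrt M\,\mathbf b_0,0,\dots,0\big).$$

There are $N=N_0M$ pieces and $m=n-N_0$ rows. The vector consisting of $M$ copies of $\mathbf x_0^*$ solves this system.

Let $\sigma_u$ be the sum of the entries of $\mathbf x$ over all $M$ copies of the piece $u$. By (3.9) and the orthogonality of $U$,

$$\kappa^{-2}\|A\mathbf x\|^2=\|\mathbf x\|^2-\frac1{qM}\sum_u\sigma_u^2+\langle\boldsymbol\xi^{(1)},H\boldsymbol\xi^{(1)}\rangle .$$

Suppose that, for each $u$, these copies together contain at most $tM$ nonzero entries. Then $\sum_u\sigma_u^2\le tM\|\mathbf x\|^2$ by the Cauchy–Schwarz inequality, and (3.8) gives (2.1). This applies to every piecewise $t$-sparse vector and to every $M$-sparse vector. Hence

$$\delta_t^{\rm pw}(A)\le\delta,\qquad\delta_M(A)\le\delta .$$

Take for $M$ the least power of $4$ that is at least $(kN_0)^{\lceil1/\gamma\rceil}$. Then $s=kN_0M\le M^{1+\gamma}$, so $\lceil s^{1-\gamma}\rceil\le M$. Also $\log\Gamma=O(K\log(K+1))=O(N_0)=O(n^\gamma)$.

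The construction has polynomial size and uses logarithmic space. The index $j$ in the first copy belongs to the support exactly when $g_K=1$. Proposition 2.3 completes the proof. □

**Proof of Proposition 3.3** Let $S=\operatorname{supp}(\mathbf x^*)$ and $E=A^TA-I$. Put $\Lambda_0=\emptyset$, $\tilde{\mathbf x}^0=0$ and $\mu_\nu=\|\mathbf x^*|_{\Lambda_\nu^c}\|$.

The set $S\cup\Lambda_\nu$ has at most $3k$ indices in each piece. The normal equations therefore show that $\mathbf d=(\tilde{\mathbf x}^\nu-\mathbf x^*)|_{\Lambda_\nu}$ satisfies $\|\mathbf d\|\le(0.1/0.9)\mu_\nu$. Pruning gives a best piecewise $k$-sparse approximation of $\tilde{\mathbf x}^\nu$. Hence $\mathbf r=\mathbf x^*-\mathbf x^\nu$ satisfies

$$\|\mathbf r\|\le2\|\mathbf x^*-\tilde{\mathbf x}^\nu\|\le2\sqrt{1+1/81}\,\mu_\nu\le2.02\,\mu_\nu. \tag{3.10}$$

The next proxy is $\mathbf y=\mathbf r+E\mathbf r$. Let $\Omega$ be the set selected from it, and let $W=S\setminus\Lambda_{\nu+1}$. In each piece, $\Omega\setminus S$ has at least as many elements as $S\setminus\Omega$. The selection rule thus gives $\|\mathbf y|_W\|\le\|\mathbf y|_{\Omega\setminus S}\|$.

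On $W$ we have $\mathbf r=\mathbf x^*$, while $\|\mathbf r|_{\Omega\setminus S}\|\le\|\mathbf d\|$. Moreover, $S\cup\Omega\cup\operatorname{supp}(\mathbf x^\nu)$ has at most $3k$ indices in each piece. Therefore

$$\mu_{\nu+1}\le\|\mathbf d\|+\|(E\mathbf r)|_W\|+\|(E\mathbf r)|_{\Omega\setminus S}\|
\le\Big(\frac19+\sqrt2\cdot0.1\cdot2.02\Big)\mu_\nu\le0.4\,\mu_\nu .$$

With (3.10), this proves the error bound. Once $0.4^\nu\sqrt s\,\Gamma<1$, the number $\mu_\nu$ is smaller than every nonzero magnitude of $\mathbf x^*$. Then $\mu_\nu=0$ and $\mathbf x^\nu=\mathbf x^*$. □

## 4. Examples

In this section $t=3k<q$ and $\delta=0.1$. This is the piecewise form of the hypothesis in [1].

**Example 4.1** (The critical length of a piece) The problem is in P. Indeed, each iterate of P_OMP is a pruned least-squares solution for the original data, so it has polynomial bit length. By Cramer's rule, $\log\Gamma$ is also polynomial in the input length. Proposition 3.3 then gives polynomial running time.

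The inequality $0.1\le3k/(2q-3k)$ is equivalent to $q\le33k/2$. By Theorem 3.1,

$$\mathrm{Rec}(q,k,3k,0.1)\ \text{ is }\ \begin{cases}\text{in NC},& q\le33k/2,\\ \text{P-complete},& q>33k/2.\end{cases}$$

For $s_{\max}=k=1$, the change occurs between $q=16$ and $q=17$. Unless P = NC, no method whose iterations are in NC can recover all such signals with $q=17$ in $s_{\max}(\log n)^{O(1)}$ iterations. This covers every such modification of the identification, estimation and pruning steps.

**Example 4.2** (Few measurements) The matrices in the proof of Theorem 3.1 are nearly square, but hardness does not depend on this. Let $q\ge120k$.

On a fixed $t$-dimensional subspace, a normalized Gaussian matrix with $d$ rows preserves squared norms within factors $1\pm1/40$, except with probability at most $2e^{Ct-cd}$. Here $C,c>0$ are absolute constants; see [17, Lemma 5.1] and use rotation invariance. Apply this to the images under $\Pi$ of the $\binom qt$ coordinate subspaces of dimension $t$. After a small perturbation, we obtain a rational matrix $\Phi$ with $d=O(k\log(q/k))$ rows and distortion at most $1/30$ on all these images.

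The matrix $B=\Phi\Pi$ has $B\mathbf 1=0$ and $\delta_t(B)\le1/30+1/40<0.06$. Theorem 3.2 with small $\varepsilon$ now gives $\delta^{\rm pw}_{3k}(A)\le0.1$. So the problem is P-complete already with

$$m=O\big(s\log(n/s)\big)$$

measurements, where the implied constant is absolute.

**Example 4.3** (The cost of small entries) Let $q>33k/2$, and suppose that an upper bound $\Gamma\ge2$ on the dynamic range is given. By Propositions 2.4 and 3.3, P_OMP runs in parallel time $\log\Gamma$ times a polylogarithm of the input length. In particular, the problem is in NC when $\log\Gamma$ is polylogarithmic.

Suppose that an algorithm with polynomially many processors improved the factor $\log\Gamma$ to $(\log\Gamma)^{1-c}$, for some $0<c<1$. Apply it to the construction in Theorem 3.1(ii) with $M=1$, where $\log\Gamma=O(L\log(K+1))$. It would evaluate every circuit with $K$ gates and $L$ levels in parallel time $L^{1-c}(\log(K+1))^{O(1)}$. Thus any such improvement on the linear convergence of P_OMP would give a corresponding parallel speedup for all Boolean circuits.

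## 5. Conclusion and discussion

For pieces of fixed length $q$, noiseless recovery passes from NC to P-hardness exactly when the allowed piecewise RIC of order $t$ exceeds $t/(2q-t)$. This is also the least value at which the matrix can have a kernel. Above it, two aims of piecewise greedy recovery conflict unless P = NC: one cannot both preserve arbitrarily small entries and finish in polylogarithmic time on polynomially many processors.

The hard instances use polynomially many pieces. They satisfy the piecewise hypothesis under which P_OMP converges, and they can be made to satisfy the ordinary hypothesis of order $s^{1-\gamma}$. We have not proved hardness under the stronger assumption $\delta_{3s}\le0.1$ stated in [1], or for a bounded number of pieces. Our reduction also has size $K^{O(\log q)}$, so it does not decide whether the same threshold holds when $q$ grows with $N$.
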